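# Broadcast Limits of Distributed EV Scheduling in Energy Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much an energy community's coordinator must broadcast to schedule electric vehicles (EVs) nearly optimally under net metering. The Threshold Pricing Rule of Jeon, Tong, and Zhao uses two bits per interval and is asymptotically optimal in light traffic. We consider any $b$ bits per interval, arbitrary traffic, and sessions of at most $\bar T$ intervals. Households are i.i.d. and their other loads are price-inelastic. The coordinator knows the stochastic model, whereas chargers follow a model-independent rule and retain only what they have observed since their EV arrived.

In the large-community limit, the best worst-case excess cost per session has three regimes. It is of order $\bar T2^{-b}$ for $b\le\frac12\log_2\bar T$. It is of order $\sqrt{\bar T/b}$ from $b=(\frac12+\delta)\log_2\bar T$ to $b=(1-\delta)\bar T$, for any fixed $\delta\in(0,\frac12]$. For $b\ge\bar T$, it equals $2^{\bar T-b}$ up to a polynomial in $\bar T$. The lower bounds cover all tariffs with such responses. The matching schemes are signaling rules, which need not satisfy the incentive and revenue constraints exactly. We also show that, with time-varying session statistics allowed, no finite signal set remains asymptotically optimal on all models once the light-traffic condition is relaxed by any constant factor.

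## I. Introduction

We study distributed EV charging in a community that faces its utility as one customer. Under Net Energy Metering (NEM), the community pays $\pi^+$ per unit imported and receives $\pi^-<\pi^+$ per unit exported. A coordinator sends one common message in each interval, and each household then chooses how much to charge.

Jeon, Tong, and Zhao [1] proposed the Threshold Pricing Rule (TPR) for this problem. It selects among three tariffs, so its message fits in two bits. A household needs no statistical model to respond to it. In light traffic, its cost per household approaches the centralized optimum as the community grows.

How far can a rule with these features be improved? One might expect each extra bit to halve the remaining gap, as it does when a single number is quantized. We show that this holds for the first $\frac12\log_2\bar T$ bits and then fails until the message has about one bit for every interval of the longest session.

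The reason is the charging limit. An EV needs today's scarce energy if too few sunny intervals remain before its deadline. Which EVs are in this position depends on the order of the sunny and dark intervals ahead. A forecast at a resolution of $h$ intervals has about $\bar T/h$ bits, and a newly arrived EV needs $\bar T/(hb)$ intervals to hear it. Both the resolution and the wait misplace energy, and the two losses balance at $h\approx\sqrt{\bar T/b}$.

### A. Related works

The model comes from [1]. Its sequel [2] treats price-elastic demand and keeps the light-traffic condition. Neither paper gives a limit on other broadcast rules.

The informational cost of coordination is a classical subject [3], [4]. Closest to this paper is the coordination complexity of Cummings *et al.* [5], in which an informed coordinator sends one message before anyone acts. They prove a lower bound linear in the number of goods for general bipartite matching. They nearly match it by broadcasting the multipliers of a quadratically regularized program. We borrow this regularization, as well as the general method of hiding many bits in the optimal allocation. In our problem the windows are intervals, listeners keep arriving, and they must act while the message is still being sent.

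For power systems, Magnússon *et al.* [6] study dual descent with limited one-way communication. Alizadeh *et al.* [7] compute the data rates of a particular scheduling architecture, and Armstrong [8] studies quantization for quadratic power scheduling.

Three further ingredients are known. These are the priority for less laxity and longer remaining processing time [9], the flow formulation of deadline-constrained energy services [10], and dyadic decomposition of range counts, as used in [11].

### B. Summary of results and contributions

All results concern i.i.d. households, the limit $N\to\infty$, and the model-independent response rules of Definition 1.

*1) Lower bounds for every broadcast rule:* Theorem 1 gives three lower bounds on the worst-case gap. They hold even if the coordinator knows the future and ignores all pricing constraints. In particular, every two-bit rule loses a constant fraction of the price spread on a session's capacity in some community.

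*2) Sharpness of light traffic:* Theorem 2 shows that the traffic condition in [1, Theorem 2] cannot be relaxed by any factor for any finite signal set. Its examples have constant generation, a constant arrival probability, and time-varying session statistics.

*3) Matching rules:* Theorem 3 and Corollary 1 attain the lower bounds, up to constants in the first two regimes and up to a polynomial in $\bar T$ in the third. The main construction sends the schedule at several resolutions at once, so that an EV can join at any time. Two transition windows, near $b=\frac12\log_2\bar T$ and $b=\bar T$, are not resolved up to constants.

**Table I: Main notation**

| Symbol | Description |
|---|---|
| $\bar T$, $b$ | Maximum session length, bits per interval |
| $I_s$, $D_s$ | Window and demand of session type $s$ |
| $w_s$, $W$ | Probability of having a type-$s$ session, and $\sum_s w_s$ |
| $d$, $\tau$ | Remaining demand and remaining intervals |
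| $\theta_t$ | Mean net generation per household |
| $\Delta$ | Price spread $\pi^+-\pi^-$ |
| $\phi(x)$ | $\min\{\max\{x,0\},1\}$ |
| $G(b,\bar T)$ | Minimax gap per session |

## II. Problem Formulation

Energy is measured in units of the per-interval charging limit $\bar c$. We write $x^+=\max\{x,0\}$ and $\log=\log_2$. Both $\bar T\ge2$ and $b\ge0$ are integers.

### A. Household demand and costs

There are $N$ households and a finite horizon $T$. EVs arrive at idle chargers as in [1], and each stays until its deadline, so sessions are exogenous. A session of type $s$ has a window $I_s$ of consecutive intervals and a demand $D_s$. It may take between $0$ and $\min\{d,1\}$ in each interval of its window.

Household $i$ has net generation $g_{i,t}$ with mean $\theta_t$. If it charges $c_{i,t}$, the community consumes $z_t=\sum_i(c_{i,t}-g_{i,t})$ and pays $\pi^-z_t+\Delta z_t^+$. Demand $d$ left at a deadline costs $q(d)$. Let $V^N$ be the least expected total cost of a causal centralized policy.

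### B. Broadcast rules and the optimality gap

**Definition 1 (Response rule).** A $b$-bit response rule $\mu$ gives an EV's charge as a function of:

- the clock and its own session;
- its household's net generation since the EV arrived;
- the messages in $\{0,1\}^b$ broadcast since it arrived, including the current one;
- private randomness.

The rule may depend on $b$ and $\bar T$, but not on the stochastic model.

A menu of at most $2^b$ tariffs of any shape, with model-independent household responses, is such a rule. By [1, Proposition 1], TPR is a two-bit example.

The coordinator's policy $\chi$ selects the messages. It may use the model $\mathcal M$, the size $N$, and the history of all households. With $V^{N,\chi,\mu}$ the resulting expected cost, define

$$
\Gamma(\mu,\mathcal M)=\limsup_{N\to\infty}\ \inf_\chi\frac{V^{N,\chi,\mu}-V^N}{\Delta NW},
\qquad
G(b,\bar T)=\inf_\mu\sup_{\mathcal M}\Gamma(\mu,\mathcal M).
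$$

Thus $\Gamma$ is the excess cost per session in units of $\Delta\bar c$. Asymptotic optimality in the sense of [1] requires $\Gamma=0$.

### C. Model assumptions

- **A1)** The penalty satisfies $q(0)=0$ and $q(d)\ge\pi^+d$.
- **A2)** There are finitely many session types, each with $D_s\le|I_s|\le\bar T$, and $W>0$.
- **A3)** Households are i.i.d., with $\mathbb E|g_{i,t}|<\infty$. Their arrival, session, and generation statistics may vary with time.
- **A4)** Non-deferrable demand is price-inelastic and is included in $g_{i,t}$.

The supremum defining $G$ ranges over all such models and all finite horizons. Model independence of $\mu$ is essential. By Lemma 1 below, households that know the model could approach the optimum with no messages.

## III. Optimal Centralized Scheduling

### A. The large-community problem

A *plan* $c$ gives each type a vector $c_s\in[0,1]^{I_s}$ with sum $D_s$, extended by zero outside $I_s$. Put

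$$
\Lambda(c)=\sum_t\Big(\sum_s w_sc_{s,t}-\theta_t\Big)^+,\qquad \Lambda^*=\min_c\Lambda(c).
$$

For a realized schedule, let $U$ be the total unserved demand, and call $L=\sum_tz_t^++U$ its *loss*.

**Lemma 1 (Reduction to plans).** Every rule satisfies

$$
W\Gamma\ge\liminf_{N\to\infty}\ \inf_\chi\ \mathbb E[L]/N-\Lambda^*.
$$

If a fixed message sequence makes all sessions follow a plan $c$, then $W\Gamma\le\Lambda(c)-\Lambda^*$.

*Proof:* By A1, the realized cost is at least

$$
\pi^-(\text{total demand}-\text{total net generation})+\Delta L,
$$

with equality if $U=0$. The first term does not depend on the policy.

Inserting unserved demand into its window does not increase $L$. After doing so, average the schedules of each type. This gives a plan, so Jensen's inequality yields $\mathbb E[L]\ge N\Lambda^*$. Conversely, following a plan $c$ gives $\mathbb E[L]/N\to\Lambda(c)$ by the law of large numbers. These two facts identify the limit of $V^N/N$ and prove both claims. ∎

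Any plan has $\Lambda(c)-\Lambda^*\le\sum_sw_sD_s$. Hence $G(b,\bar T)\le\bar T$.

### B. Procrastination against a binary word

For a word $y=(y_1,\dots,y_n)$, write $S_k=y_1+\dots+y_k$ and $S_0=0$.

**Proposition 1 (Form of the current action).** Take finitely many weighted EV states $(d,\tau)$ with $d\le\tau\le\bar T$, and deterministic schedules that complete them. There are completing schedules with the same aggregate load in every interval whose current action is

$$
c(d,\tau)=\phi(d-S_{\tau-1})\tag{1}
$$

for some $y\in\{0,1\}^{\bar T-1}$, with at most one exceptional value $\tau=k+1$. For that value, $S_k<k$ and

$$
c(d,k+1)=\rho\,\phi(d-S_k)+(1-\rho)\,\phi(d-S_k-1)\tag{2}
$$

for some $\rho\in[0,1)$.

Appendix A contains the proof. Under (1), an EV postpones whatever fits into the future intervals marked by ones. The all-ones word gives the minimum charge $(d-\tau+1)^+$, and the all-zeros word gives the maximum charge $\min\{d,1\}$. These are TPR's responses in its two outer zones.

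## IV. Limits of Broadcast Rules

### A. Lower bounds on the gap

**Theorem 1 (Lower bounds).** Under A1–A4:

(a) For all $b$, $\;G(b,\bar T)\ge\lfloor\bar T/2\rfloor\,2^{-b}/(4e)$.

(b) For $b\ge1$, $\;G(b,\bar T)\ge\frac1{20}\big\lfloor\sqrt{\bar T/(8b)}\big\rfloor$. Moreover, for each $\delta\in(0,1)$ there is $c_\delta>0$ such that

$$
G(b,\bar T)\ge c_\delta\sqrt{\bar T/b}\qquad\text{for }1\le b\le(1-\delta)\bar T.
$$

(c) For $b\ge\bar T$, $\;G(b,\bar T)\ge2^{\bar T-b}/(16\bar T^2)$.

The proof is in Appendices B and C. Part (a) counts the bits needed to report how much energy is available. Parts (b) and (c) count those needed to say who should take it.

For each word $y$, we build a community whose future generation follows $y$. Each unit by which the early charging differs from (1) adds at least half a unit of loss. The responses to the available messages must therefore approximate the actions of all words.

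### B. The light-traffic condition is sharp

Theorem 2 of [1] assumes a constant arrival probability $\alpha$, stationary generation with mean $\theta$, and $\alpha\bar T<\theta$. In that regime every plan has $\Lambda(c)=0$, because a charger is occupied with probability at most $\alpha\bar T$. No communication is needed there. Just beyond it, no finite signal set suffices.

**Theorem 2 (Beyond light traffic).** Fix $\kappa>1$, $\bar T\ge2$, and any $b$-bit response rule $\mu$. There is a model satisfying A1–A4, with constant arrival probability $\alpha$, constant deterministic generation $\theta$, and $\alpha\bar T\le\kappa\theta$, for which

$$
\Gamma(\mu,\mathcal M)\ge\frac{1-1/\kappa}{64\,\bar T^3}\;2^{-(b-\bar T)^+}>0.
$$

The model depends on $\mu$. Its distribution of demands and durations varies with time, as [1] permits.

The proof, in Appendix D, uses inflexible sessions to imitate dark intervals.

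## V. Matching Rules and Properties

### A. Upper bounds

**Theorem 3 (Achievable gaps).** Under A1–A4:

(a) There is an absolute constant $C_0$ such that, for all integers $1\le K\le\bar T$ and $1\le h\le\sqrt{\bar T}$,

$$
b\ge\lceil\log K\rceil+C_0\bar T/h^2
\quad\Longrightarrow\quad
G(b,\bar T)\le70h+48\bar T/K.
$$

(b) For all $b$, $\;G(b,\bar T)\le\bar T^2\,2^{\bar T-b}$. This bound is met by a rule that uses only $(d,\tau)$ and the current message.

Appendix E gives the proof. Part (b) sends the word of Proposition 1 and a rounded $\rho$.

In part (a), each EV must learn one multiplier, which determines its schedule. The coordinator runs streams at levels $i=0,1,\dots$. A level-$i$ packet takes $4^ih$ intervals to hear. It locates the multiplier well enough to keep the average charging error per interval at $O(8^{-i})$. The errors therefore sum geometrically, and the rounding error common to all packets is paid only once per session.

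**Corollary 1 (Three regimes).** Under A1–A4, for fixed $\delta\in(0,\frac12]$,

$$
G(b,\bar T)=
\begin{cases}
\Theta\big(\bar T\,2^{-b}\big), & 0\le b\le\frac12\log\bar T,\\[2pt]
\Theta_\delta\big(\sqrt{\bar T/b}\big), & (\frac12+\delta)\log\bar T\le b\le(1-\delta)\bar T,\\[2pt]
2^{\bar T-b\pm O(\log\bar T)}, & b\ge\bar T.
\end{cases}
$$

*Proof:* The lower bounds are Theorem 1, and the third upper bound is Theorem 3(b).

For the first line, take $h=\lfloor\sqrt{\bar T}\rfloor$ and $K=2^{b-\lceil4C_0\rceil}$, and note that $h\le\bar T2^{-b}$. If $b<\lceil4C_0\rceil$, use $G\le\bar T$ instead.

For the second line, take $K=\lceil\sqrt{b\bar T}\rceil$ and $h=\lceil\sqrt{2C_0\bar T/(\delta b)}\rceil$. Once $b$ exceeds a constant depending on $\delta$, we have $h\le\sqrt{\bar T}$ and

$$
\lceil\log K\rceil\le(1-\delta)b+\tfrac12\log b+2\le(1-\delta/2)b,
$$

so Theorem 3(a) applies. For smaller $b$, the length $\bar T$ is bounded in terms of $\delta$. ∎

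### B. Relation to the pricing constraints

The rules of Theorem 3 implement plans. We do not claim that they are exactly revenue adequate or individually rational. However, one more bit, announcing a linear price, bounds the total violation in the large-community limit by the plan's gap.

**Proposition 2 (Supporting prices).** For each model there is $\ell\in\{0,1\}^T$ such that every plan $c$, with $\bar z_t=\sum_sw_sc_{s,t}-\theta_t$, satisfies

$$
\Lambda(c)-\Lambda^*=\sum_t\big(\bar z_t^+-\ell_t\bar z_t\big)+\sum_sw_s\big(\ell\cdot c_s-\min_{c'_s}\ell\cdot c'_s\big).
$$

*Proof:* By linear programming duality,

$$
\Lambda^*=\max_{\ell\in[0,1]^T}\Big\{\sum_sw_s\min_{c'_s}\ell\cdot c'_s-\ell\cdot\theta\Big\}.
$$

Each inner minimum fills the cheapest intervals first. The objective is thus linear once the order of the coordinates of $\ell$ is fixed, so some maximizer is a 0–1 vector. Substituting it gives the identity. ∎

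Post the price $\pi^-+\Delta\ell_t$. Multiplied by $\Delta$, the first sum is the coordinator's limiting deficit per household. The second is what a member could expect to save by leaving the plan. All terms are nonnegative. These linear prices are never worse than NEM for a member, so a member's bill exceeds the stand-alone optimum by at most that member's possible saving.

## VI. Conclusions

For i.i.d. households with model-independent responses, we have determined the large-community gap of $b$-bit broadcasts outside two transition windows. TPR's asymptotic optimality cannot be extended past its traffic threshold, over all session statistics, by any finite set of signals. In general traffic, about $\frac12\log\bar T$ bits bring the gap per session down to order $\sqrt{\bar T}$, whereas a bounded gap requires order $\bar T$ bits.

The constants have not been optimized, so the results are scaling laws rather than design figures for short sessions. Whether the same orders can be reached under exact revenue adequacy and individual rationality remains open.

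## Appendix: Proofs

### A. Proof of Proposition 1

Number the current interval $0$.

*Step 1 (Integer demands).* A schedule with total $d\in[j,j+1]$ is a convex combination of 0–1 schedules with totals $j$ and $j+1$, where the latter have weight $d-j$. Split each EV in this way. Pool the pieces into classes $(j,k)$, with demand $j$ and $k=\tau-1$ later intervals, and average within each class.

Any completing schedules for the classes recombine into completing schedules for the original EVs, with the same aggregate. The current action at $d$ is then the linear interpolation of the actions at $j$ and $j+1$. Formulas (1) and (2) are linear between consecutive integers, so it suffices to prove them for the classes. Classes with $j=0$ or $j=k+1$ have no choice and satisfy both formulas. Consider the others, with $1\le j\le k$.

*Step 2 (Priority, as in [9]).* Write $(j,k)\succ(j',k')$ if the pairs differ, $j\ge j'$, and $k-j\le k'-j'$. Among schedules with the given aggregate, maximize the sum over classes of $2j-k$ times the class's current load.

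Suppose $(j,k)\succ(j',k')$ have rates $x_0<1$ and $x'_0>0$. We find a later common interval with $x_t>0$ and $x'_t<1$.

- If $k\le k'$, then $x_t>0$ in at least $j$ later intervals. Since $\sum_{t\ge1}x'_t<j$, one of them has $x'_t<1$.
- If $k>k'$, then $x'_t<1$ in at least $k'-j'+1$ intervals among $1,\dots,k'$. Since $\sum_{t=1}^k(1-x_t)<k'-j'+1$, one of them has $x_t>0$.

Exchanging a little load between intervals $0$ and $t$ raises the objective, a contradiction. Hence

$$
(j,k)\succ(j',k')\ \Longrightarrow\ x_0=1\ \text{ or }\ x'_0=0.\tag{3}
$$

*Step 3 (One fractional class).* Suppose two classes have fractional current rates. Let their weights be $w$ and $w'$, where the first has demand $j$ and leaves no later than the second. Let $f_t$ be their combined load.

Within the first class's window, we may give it any loads in

$$
J_t=[(f_t-w')^+,\ \min\{w,f_t\}]
$$

that sum to $wj$, and give the remainder to the second class. Choosing an endpoint of $J_0$ makes one of the two current rates integral.

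Let $R=\sum_{t\ge1}J_t$. The interval $wj-R$ meets $J_0$. If it contains neither endpoint, it lies in the interior of $J_0$, whose length is at most $\min\{w,w'\}$. Each later $J_t$ is then shorter than $\min\{w,w'\}$. This forces $f_t<\min\{w,w'\}$ or $f_t>\max\{w,w'\}$, so $J_t$ contains $0$ or $w$. Then $wj-R$ contains a multiple of $w$, although it lies in $(0,w)$. This is impossible.

So an endpoint can be chosen. Only fractional current rates change, which preserves (3). Repeat until at most one fractional class remains.

*Step 4 (The word).* Let $\mathcal U$ contain all pairs $1\le j\le k\le\bar T-1$ that equal or dominate a class with a positive current rate. In column $k$, it has the form $\{j>S_k\}$ for some $S_k\in\{0,\dots,k\}$. The relations $(j,k)\succ(j,k+1)$ and $(j+1,k+1)\succ(j,k)$ give $S_{k+1}-S_k\in\{0,1\}$. The $S_k$ are thus the partial sums of a word.

Classes outside $\mathcal U$ have rate zero. By (3), a fractional class is minimal in $\mathcal U$, so it equals $(S_k+1,k)$ for some $k$. All other classes in $\mathcal U$ have rate one. This is (1)–(2). ∎

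### B. Test communities

Fix integers $n,h\ge1$ with $(n+1)h\le\bar T$, and consecutive blocks $0,\dots,n$ of $h$ intervals each. A *cell* is a pair $(j,k)$ with $1\le j\le k\le n$. Its test session arrives at the start of block $0$, has demand $jh$, and leaves after block $k$. A household has this session with probability $\gamma p_{jk}$, where $p$ is a probability vector on the cells. Write $\|x\|_p=\sum p_{jk}|x_{jk}|$.

For $y\in\{0,1\}^{n-1}\times[0,1]$, put $u^y_{jk}=\phi(j-S_k)$ and

$$
\sigma_0=\sum_{j,k}p_{jk}u^y_{jk},\qquad
\sigma_k=y_k\ \ (0<k<n),\qquad
\sigma_n=\sum_jp_{jn}\,\phi(j-S_{n-1}-u^y_{jn}).
$$

Call a session *rigid* if it has only one completing schedule. A family of models indexed by $y$ is a *test family* if:

- all sessions other than the test sessions are rigid;
- mean generation minus mean rigid load is $\gamma\sigma_k$ in each interval of block $k$, and is nonnegative outside the blocks;
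- each household's generation in block $0$ is a constant independent of $y$.

**Lemma 2 (Gap as a covering error).** For each $b$-bit rule and test family, there is a set $X$ of at most $2^{bh}$ vectors with entries in $[0,1]$ such that, for every $y$,

$$
\Gamma\ge\frac{\gamma h}{2W}\min_{x\in X}\|x-u^y\|_p.
$$

*Proof:* Call a block $0<k<n$ sunny if $y_k=1$ and dark otherwise. Let $*$ be the cell $(S_{n-1}+1,n)$, for which $u^y_*=1-y_n$. Divide the other cells into $A$, where $u^y=1$, and $Z$, where $u^y=0$. On $A$, define $f_{jk}=j-1-S_k$ for $k<n$ and $f_{jn}=j-2-S_{n-1}$. Let $f=\sum_Ap_{jk}f_{jk}$.

Consider the following plan.

- Cells in $A$ charge fully in block $0$, in their sunny blocks, in block $n$ if present, and in $f_{jk}$ dark blocks.
- Cell $*$ charges at rate $1-y_n$ in block $0$, fully in the sunny blocks, and at rate $y_n$ in block $n$.
- Cells in $Z$ use sunny blocks only.

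This plan imports only in dark blocks, so $\Lambda^*\le\gamma hf$.

For each string of $h$ messages, let $x_{jk}$ be the expected average rate of a test session $(j,k)$ in block $0$. These vectors form $X$. They do not depend on $y$, since nothing else the session observes in block $0$ does. Put

$$
\xi_A=\sum_Ap_{jk}(1-x_{jk}),\qquad \xi_Z=\sum_Zp_{jk}x_{jk},\qquad \xi_*=p_*(x_*-u^y_*).
$$

Measure loss in units of $N\gamma h$. We may treat rigid sessions as completed, since completing them does not increase $L$. Block $0$ then contributes at least $(\xi_Z+\xi_*-\xi_A)^+$. The remaining loss has two lower bounds.

- Cells in $A$ must take at least $f+\xi_A$ in dark blocks or leave it unserved. Dark blocks have no spare generation.
- Cells in $A\cup\{*\}$ must take at least $f+\xi_A+\sigma_n-\xi_*$ in the dark blocks and block $n$, or leave it unserved. The spare generation there is $\sigma_n$.

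The loss therefore exceeds $f$ by at least

$$
E=(\xi_Z+\xi_*-\xi_A)^++\xi_A+(-\xi_*)^+.
$$

Both $E\ge\xi_A+(-\xi_*)^+$ and $E\ge\xi_Z+\xi_*^+$ hold. Averaging gives $E\ge\frac12\|x-u^y\|_p$.

For finite $N$, these inequalities hold on every sample path with empirical averages in place of means. For each fixed string, the averages converge in $L^1$. There are finitely many strings, so the expected error vanishes however the coordinator chooses among them. Lemma 1 completes the proof. ∎

For a basic test family, start block $0$ in interval $1$ and take $\gamma=\frac12$. With probability $(1-\sigma_0)/2$, a household instead has a rigid session that fills block $0$. There are no other arrivals. Generation is $\frac12$ in block $0$ and $\sigma_k/2$ in block $k\ge1$. Since $W\le1$, this family has

$$
\Gamma\ge\frac h4\min_{x\in X}\|x-u^y\|_p.\tag{4}
$$

### C. Proof of Theorem 1

Fix any $b$-bit rule.

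*Part (a).* Let $r=\lfloor\bar T/2\rfloor$ and $v\in[0,1]^r$. Each household has one session, with window $[1,2r]$ and demand $r$. In interval $t\le r$, its generation is independently $v_t/\epsilon$ with probability $\epsilon$, and zero otherwise. In interval $r+t$ it is $1-v_t$. Then $W=1$ and $\Lambda^*=0$. Total demand equals mean total generation, so $2L\ge\sum_t|z_t|-o(N)$.

Each string of $r$ messages defines a mean charging profile in $[0,1]^r$ for households that see no generation in the first $r$ intervals. These profiles depend on neither $v$ nor $\epsilon$.

An $\ell_1$ ball of radius $R$ has volume $(2R)^r/r!<(2eR/r)^r$. For $R=r2^{-b}/(2e)$, the $2^{br}$ balls around these profiles cannot cover the cube. Choose an uncovered $v$.

The population's mean profile is within $r\epsilon$ of the no-generation profile in each coordinate. Passing to the limit as in Lemma 2 gives $\Gamma\ge(R-r^2\epsilon)/2$. Let $\epsilon\to0$.

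*Part (b).* Let $h=\lfloor\sqrt{\bar T/(8b)}\rfloor$, which we may assume is positive. Set $r=4bh$ and $n=2r-1$, so that $(n+1)h\le\bar T$. Let $p$ be uniform on the cells $(i,2i-1)$ for $i\le r$. Choose the odd letters of $y$ as independent fair bits, and put $y_{2i}=1-y_{2i-1}$.

Then $u^y_{i,2i-1}=1-y_{2i-1}$. For fixed $x$, the distance $\|x-u^y\|_p$ is an average of $r$ independent variables in $[0,1]$ with mean $\frac12$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$
\mathbb E\min_{x\in X}\|x-u^y\|_p\ge\frac12-\sqrt{\frac{\ln|X|}{2r}}\ge\frac12-\sqrt{\frac{\ln2}{8}}>\frac15.
$$

By (4), some $y$ has $\Gamma\ge h/20$. This proves the first claim, and the second when $b\le\bar T/8$.

It remains to bound the gap below by a positive constant for $b\le(1-\delta)\bar T$. Part (a) does so for bounded $\bar T$. For large $\bar T$, take $h=1$ and $n=\bar T-1$, and choose $l$ with $\binom{2l}{l}\ge2^{2l(1-\delta/4)}$.

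Form words from segments of length $2l$ with exactly $l$ ones, and pad the end with alternating letters. There are at least $2^{(1-\delta/2)\bar T}$ such words, and all have $|S_k-k/2|\le l/2$. Let $p$ be uniform on the cells with $|j-k/2|\le l/2$, of which there are at most $(l+1)\bar T$. Distinct words give distinct vectors $u^y$ on these cells.

Choose $\epsilon\in(0,\frac14)$ with $(l+1)\mathsf H(2\epsilon)<\delta/2$, where $\mathsf H$ is binary entropy. If $\|x-u^y\|_p\le\epsilon$, then the rounding of $x$ differs from $u^y$ in at most a fraction $2\epsilon$ of these cells. Each $x$ is thus within $\epsilon$ of fewer than $2^{\delta\bar T/2}$ of the vectors $u^y$. Since $|X|\le2^{(1-\delta)\bar T}$, some word is not covered, and (4) gives $\Gamma\ge\epsilon/4$.

*Part (c).* Take $h=1$ and $n=\bar T-1$, with $p$ uniform on all $R\le\bar T^2/2$ cells. Let $Q=2^{b-\bar T+2}$ and restrict $y_n$ to $\{0,1/Q,\dots,1\}$. There are $2^{n-1}(Q+1)>2^b$ such words.

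If two words first differ at letter $k$, their vectors differ by at least $1/Q$ in cell $(S_{k-1}+1,k)$. Two of the vectors share a nearest point of $X$, so one is at distance at least $1/(2QR)$ from $X$. By (4),

$$
\Gamma\ge\frac1{8QR}\ge\frac{2^{\bar T-b}}{16\bar T^2}.\qquad∎
$$

### D. Proof of Theorem 2

We may assume $b\ge\bar T$, since extra bits can be ignored. Take $h$, $n$, $p$, and the words of part (c) above. Use the horizon $T=2\bar T-1$, with block $0$ in interval $\bar T$. Put

$$
\eta=\frac{1-1/\kappa}4,\quad \alpha=\frac\eta{\bar T},\quad \gamma=\eta\alpha,\quad \beta=(1-4\eta)\alpha,\quad \theta=\beta\bar T+2\gamma.
$$

Then $\alpha\bar T\le\kappa\theta$.

A charger is unavailable only if it had an arrival in the preceding $\bar T$ intervals. The unconditional arrival probability in each interval $t$ is therefore at least $(1-\eta)\alpha$. Choose the session distributions successively so that this probability is divided as follows.

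- Mass $\beta$ goes to a rigid session with length and demand $\min\{\bar T,T-t+1\}$.
- At $t=\bar T$ only, mass $\gamma$ goes to the test sessions.
- The remaining mass $\nu_t\ge2\gamma$ goes to a one-interval session with demand $\gamma(2-\sigma_{t-\bar T})/\nu_t\in(0,1]$. Here $\sigma_k=0$ for $k<0$.

For $t\ge\bar T$, the mean rigid load is $\theta-\gamma\sigma_{t-\bar T}$. Earlier it is at most $\theta$. This is a test family with $W\le2\bar T\alpha$. Lemma 2 and the distance found in part (c) give

$$
\Gamma\ge\frac{\eta}{4\bar T}\cdot\frac1{2QR}\ge\frac{(1-1/\kappa)\,2^{\bar T-b}}{64\bar T^3}.\qquad∎
$$

### E. Proof of Theorem 3

In both parts, the coordinator computes a fixed message sequence from the model, and we apply Lemma 1.

*Part (b).* In each interval, take an optimal continuation of the plan followed so far. Apply Proposition 1 to the types present. Send the word and, if there is an exception, its index $k$ and the value of $\rho$ rounded down to a multiple of $1/Q$. At most $2^{\bar T-1}\bar TQ$ messages are needed.

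Rounding lowers each charge by at most $1/Q$. Since $S_k<k$, the charge stays at least $(d-\tau+1)^+$, so the shortfall can be added later. The best attainable $\Lambda$ thus rises by at most $1/Q$ times the weight of the types present. Summing over time gives $\Gamma\le\bar T/Q$.

Take $Q=\lfloor2^{b-\bar T+1}/\bar T\rfloor$. If this is zero, the claim follows from the bound $\bar T$, which always charging $\min\{d,1\}$ attains.

*Part (a).* We use the following observation twice.

**(Q)** Given weights $w_s$, values $v_s\in[-\infty,\infty]$, and an integer $m\ge1$, the real line can be cut into at most $m$ intervals such that any $\lambda,\lambda'$ in the same one satisfy

$$
\sum_sw_s|\phi(v_s-\lambda)-\phi(v_s-\lambda')|\le\frac1m\sum_sw_s.
$$

Indeed, all terms of $\sum_sw_s\phi(v_s-\lambda)$ are nonincreasing in $\lambda$. Take the preimages under this sum of $m$ equal parts of $[0,\sum_sw_s]$.

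*Step 1 (Multipliers).* Among plans with the aggregate load of a fixed optimal plan, let $c^*$ minimize $\frac12\sum w_sc_{s,t}^2$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give real numbers $v_s$ and $\lambda_t$ with

$$
c^*_{s,t}=\phi(v_s-\lambda_t),\qquad t\in I_s.
$$

Set $\lambda_t=0$ beyond the horizon.

*Step 2 (The current index).* Let $H_i=4^ih$, and let $i_*$ be the least index with $H_{i_*}\ge\bar T$. Partition time into nested level-$i$ blocks of length $H_i$. Call the level-$i_*$ blocks *frames*. They are shorter than $4\bar T$, and each window meets at most two of them.

In each frame, apply (Q) with $m=K$ to the types that meet it. Replace $\lambda_t$ by a fixed point $\tilde\lambda_t$ of its part of the line. In interval $t$, broadcast the index of that part, using $\lceil\log K\rceil$ bits. The errors

$$
e_s=\sum_{t\in I_s}|\phi(v_s-\tilde\lambda_t)-c^*_{s,t}|
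\quad\text{satisfy}\quad
\sum_sw_se_s\le8\bar TW/K.\tag{5}
$$

For a set $J$ of times, define $F_J(v)=\sum_{t\in J}\phi(v-\tilde\lambda_t)$. This function is continuous and nondecreasing on $[-\infty,\infty]$, and $|F_{I_s}(v_s)-D_s|\le e_s$.

*Step 3 (Packets).* Each level-$i$ block $B$ with $i<i_*$, except the first of its level, has a packet. The packet is sent during the preceding level-$i$ block.

A session's *age* is the number of intervals since its arrival. At an age in $[2H_i,8H_i)$, it uses the packet of the current level-$i$ block, which it has heard in full. These ranges cover all ages from $2h$ on. A session uses at most seven packets of each level.

Let $m=8^i$. Choose pivots $-\infty=\omega_0<\omega_1<\dots<\omega_m=\infty$ with

$$
F_B(\omega_j)=jH_i/m.\tag{6}
$$

Let $B'$ be $B$ extended by $\bar T$ intervals on each side and truncated at time $1$. Then $|B'|\le3\bar T$, and $B'$ contains the window of every user of the packet. The packet has two parts.

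*The first part estimates $F_J(\omega_j)$ within $2h$, for all $j$ and all time intervals $J\subseteq B'$.* Put $r=3i+1$. For each dyadic range $(j_1,j_2]$ of $\{1,\dots,m\}$ and each prefix $P$ of $B'$ whose length is a multiple of $h$, record

$$
\big\lfloor r\,\big(F_P(\omega_{j_2})-F_P(\omega_{j_1})\big)/h\big\rfloor .
$$

These integers are nondecreasing in $P$. For each of the $r$ dyadic sizes, they sum to at most $3r\bar T/h$. There are thus at most $3r^2\bar T/h$ unit increments in all. List them prefix by prefix, naming the range of each in $r$ bits. With separators, this takes $O(r^3\bar T/h)$ bits.

Every range $(0,j]$ is a disjoint union of at most $r$ dyadic ranges. The records therefore underestimate $F_P(\omega_j)$ by at most $h$ for recorded prefixes, and by at most $2h$ for all prefixes. Subtraction gives the required estimate $\hat F_J(\omega_j)$. At $j=0$ and $j=m$, use the exact values $0$ and $|J|$.

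A session $s$ selects the least $j\ge0$ with $\hat F_{I_s}(\omega_{j+1})\ge D_s$, and sets $\hat v_s=\omega_j$. Then

$$
F_{I_s}(\omega_j)\le D_s+2h,\qquad F_{I_s}(\omega_{j+1})\ge D_s-2h.\tag{7}
$$

*The second part converts $\hat v_s$ and the current index into a charge.* Apply (Q) with this $m$ to the types that use the packet, with values $\hat v_s$. This groups the frame's indices into at most $m$ consecutive runs. Choose a representative value $\hat\lambda$ for each run.

The packet lists the runs, their representatives, and the pivots. To do so with few bits, let $\Phi(x)$ be the Lebesgue measure of

$$
(-\infty,x]\cap\bigcup_{\hat\lambda}[\hat\lambda,\hat\lambda+1].
$$

The map $\Phi$ is nondecreasing, takes values in $[0,m]$, and is a translation on each $[\hat\lambda,\hat\lambda+1]$. Hence $\phi(\omega_j-\hat\lambda)=\phi(\Phi(\omega_j)-\Phi(\hat\lambda))$. Send the $\Phi$-values rounded down to multiples of $1/\bar T$. Since $K\le\bar T$ and $m\le\bar T^{3/2}$, this part takes $O(8^i\log\bar T)$ bits.

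A session's tentative charge $\hat c_{s,t}$ is the resulting approximation of $\phi(\hat v_s-\hat\lambda)$, where $\hat\lambda$ represents the current index. It is accurate within $1/\bar T$. At ages below $2h$, the tentative charge is zero.

*Step 4 (Bit rate).* Pad all level-$i$ packets to a common length

$$
n_i=O\big((i+1)^3\bar T/h+8^i\log\bar T\big).
$$

For $i<i_*$ we have $2^i\le\sqrt{\bar T/h}$. Together with $h\le\sqrt{\bar T}$, this gives

$$
\sum_{i<i_*}\frac{n_i}{H_i}
=O\Big(\frac{\bar T}{h^2}+\frac{\sqrt{\bar T}\log\bar T}{h^{3/2}}\Big)
=O\Big(\frac{\bar T}{h^2}\Big).
$$

Reserve the ceiling of this sum in bits per interval, which is at most $C_0\bar T/h^2$. Assign positions level by level, giving each packet the first $n_i$ free positions of the block in which it is sent. Because blocks are nested, lower levels occupy at most $H_i\sum_{i'<i}n_{i'}/H_{i'}$ positions of that block, so there is room. The layout and the decoding depend only on $(\bar T,h,K)$.

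*Step 5 (Error).* Let

$$
Z_s=\{v\in[-\infty,\infty]:|F_{I_s}(v)-D_s|\le2h+e_s\}.
$$

This is a closed interval $[v_s^-,v_s^+]$ containing $v_s$. By (7) and continuity, every pivot interval $[\omega_j,\omega_{j+1}]$ selected by $s$ meets $Z_s$. Therefore

$$
\begin{aligned}
|\phi(\hat v_s-\tilde\lambda_t)-\phi(v_s-\tilde\lambda_t)|
\le{}&\big[\phi(\omega_{j+1}-\tilde\lambda_t)-\phi(\omega_j-\tilde\lambda_t)\big]\\
&+\big[\phi(v_s^+-\tilde\lambda_t)-\phi(v_s^--\tilde\lambda_t)\big].
\end{aligned}
$$

By (6), the first bracket sums to at most $H_i/8^i=2^{-i}h$ over a level-$i$ block. It thus sums to at most $14h$ over the session. The second bracket does not depend on the packet, and it sums to at most $4h+2e_s$ over the whole window.

Let $W_B$ be the weight of the types using block $B$'s packet. By (Q), replacing $\tilde\lambda_t$ with $\hat\lambda$ adds weighted error at most $2^{-i}hW_B$ in that block. At each level $\sum_BW_B\le7W$, so these errors total at most $14hW$.

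The initial wait adds at most $2h$ per session, finite precision adds at most $1$, and Step 2 adds $e_s$. With (5),

$$
\sum_sw_s\|\hat c_s-c_s^*\|_1\le35hW+3\sum_sw_se_s\le W\big(35h+24\bar T/K\big).\tag{8}
$$

*Step 6 (Deadlines).* The actual charge $c_{s,t}$ is the tentative charge clipped to $[(d-\tau+1)^+,\min\{d,1\}]$, so every session completes.

After an upward correction, the EV charges fully until it leaves. After a downward correction, it is finished. All corrections of a session therefore have the same sign, and

$$
\|c_s-\hat c_s\|_1=\Big|D_s-\sum_t\hat c_{s,t}\Big|\le\|\hat c_s-c_s^*\|_1.
$$

Finally, $\Lambda(c)-\Lambda^*\le\sum_sw_s\|c_s-c_s^*\|_1$, which is at most twice the right side of (8). Lemma 1 gives $\Gamma\le70h+48\bar T/K$. ∎
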